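# Link Uncertainty in Routing Networks with Convex Costs: When Is Caution Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-commodity selfish routing with arbitrary convex costs when the congestion delay on each edge is misjudged by a random factor $r$. The factors are independent across edges, identically distributed, and shared by all users, and $r$ and $r^{-2}$ have finite means. The usual price of anarchy is infinite in this generality, so we ask what multiple of a network's capacity lets the users match a central planner in expectation. We prove that some finite multiple works on all networks if and only if $\mathbb E[r^{-2}]<\mathbb E[r^{-1}]$, a condition that accurate users fail. We characterize the least such multiple by a problem on a single edge. Its reciprocal is exactly the share of the optimal surplus that is guaranteed when demand is elastic. When the condition holds and $r\le4$, this share is $\min\{1-\mathbb E[r^{-1}],\,4\mathbb E[r^{-1}-r^{-2}]\}$. In particular, users who over-estimate delays fourfold secure three quarters of the optimal surplus on every network, and no error distribution does better. For finitely supported distributions we also find the exact multiple when errors are private to each user. It is never smaller than the multiple for shared errors, and it can be infinite when the latter is finite.

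**Index Terms:** Network routing, uncertainty, convex costs, price of anarchy, resource augmentation.

## I. Introduction

Travelers usually know how long a road takes when it is empty. The delay caused by other traffic has to be estimated, often from a forecast that many travelers share and whose error differs from road to road. These errors change route choices, and therefore change the congestion itself.

Sekar, Zheng, Ratliff and Zhang [1] showed that such errors can be useful. If costs are affine and all users multiply the congestion term by the same $r\in[1,2]$, then on every network the equilibrium is no worse than with accurate users. They extended this to costs $ax^d+b$ of one common degree, and left the case of arbitrary convex costs open. Their case studies let the error vary across edges, a setting in which their bound is governed by the worst edge.

Neither their comparison theorem nor their price of anarchy bound extends literally. With convex costs, every common factor $r\neq1$ is harmful on a two-link network (Section IV-B), and the price of anarchy is infinite for every error distribution (Lemma 2). The standard remedy for steep costs is resource augmentation [2]. We therefore give the users $\sigma$ times the capacity available to the planner, and ask that their cost be no larger than the planner's.

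For accurate users no $\sigma$ is large enough. When a congestible road competes with an alternative of fixed cost and demand is high, they fill the road until its advantage is gone, however wide it is. This leads to two questions: (i) *which errors yield a finite $\sigma$ that works for all networks and all convex costs*, and (ii) *what is the least such $\sigma$?*

### A. Contributions

Let the errors be i.i.d. across edges and shared by the users. Write $m_1=\mathbb E[r^{-1}]$ and $m_2=\mathbb E[r^{-2}]$, and assume that $\mathbb E[r]$ and $m_2$ are finite. Call the least valid $\sigma$ the *capacity factor* $\sigma^*$. The following guarantees hold in expectation on all multi-commodity networks.

(a) The capacity factor is finite if and only if $m_2<m_1$. It is determined exactly by an inequality on a single edge. With elastic demand, $1/\sigma^*$ is the exact guaranteed share of the optimal surplus (Theorem 1).

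(b) For $r\le4$, we determine the price of anarchy at every capacity ratio $\sigma>1$ in terms of $m_1$ and $m_2$ (Theorem 2). If also $m_2<m_1$, then
$$1/\sigma^*=\min\{1-m_1,\ 4(m_1-m_2)\}.$$

(c) Always $\sigma^*\ge4/3$, with equality exactly when $r\equiv4$ (Corollary 1). Such users also incur no more total cost than an optimal routing of $5/4$ times the demand. For accurate users the corresponding factor is $2$ (Corollary 2).

(d) For costs $a_ex^d+b_e$ and $r\le d+1$, we determine the ordinary price of anarchy (Theorem 3). For affine costs and $r\le2$ it is $4m_2/(4m_1-1)$.

For finitely supported distributions, we also determine the capacity factor when each user has private errors (Theorem 4). It is finite if and only if *every* possible error exceeds one. Shared errors, by contrast, may include under-estimates.

The difference arises because congestion limits how far a shared error can be exploited. When an edge is under-estimated, its true delay rises, but its perceived delay cannot. We show that this pair of monotonicity properties is the only constraint that matters for $\sigma^*$.

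### B. Comparison with Other Models of Misperception

Besides [1], the closest work is by Meir and Parkes [3], [4]. They study users who inflate loads by a fixed factor, and obtain the tight affine bound $4/(4r-r^2)$ for $r\in[1,2]$. This is the constant-error case of (d). Chen and Kempe [5] bound the price of anarchy for general costs when users internalize part of their marginal externality, and Brown and Marden [6] study the corresponding tolls. Such behavior requires the derivative of each cost function, whereas our users respond only to delay.

Errors chosen by an adversary are studied by Kleer and Schäfer [7], whose bounds for general costs grow with the size of the network. Cheng and Jiang [8] give tight bounds for approximate equilibria with polynomial costs. Random demand is treated in [9], with bounds that depend on the degree. The bounds in (a)–(c) depend on neither size nor degree.

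For accurate users, Theorem 2 reduces to the bicriteria bound of Roughgarden and Tardos [2], and the factor $5/4$ is known for *affine* costs [10]. Surplus bounds for elastic demand that depend on the instance appear in [11]. Johari, Mannor and Tsitsiklis [12] obtain a constant share of surplus in a different game, where price-anticipating users face marginal cost prices. Tolls proportional to observed delay were proposed by Sharon et al. [13], and Section V gives them a guarantee for all convex costs.

Our upper bounds start from the variational inequality method of [10], as adapted to modified costs in [4], [14]. Proposition 1 uses a standard sensitivity argument (cf. [15]). To our knowledge, their combination under independent errors, the matching constructions, and the resulting constants are new.

### C. Organization

Section II sets up the model. Section III treats shared errors. Section IV treats heterogeneous users and gives negative examples. Section V evaluates the formulas, and Section VI lists open questions. The lemmas are proved in the Appendix.

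## II. Model and Preliminaries

An *instance* consists of a finite directed graph $G=(V,\mathcal E)$, edge costs, and finitely many commodities. Commodity $k$ is a mass $\mu_k$ of infinitesimal users with a common source and destination. A flow $\mathbf x$ distributes each mass over the corresponding paths, and $x_e$ denotes the total load on edge $e$. The true cost of $e$ is
$$C_e(x)=b_e+g_e(x),$$
where $b_e\ge0$ and the *delay* $g_e:[0,\infty)\to[0,\infty)$ is convex and nondecreasing with $g_e(0)=0$. Every finite, nonnegative, nondecreasing convex cost has this form.

Users perceive the cost of $e$ as $b_e+r_eg_e(x)$. The errors $r_e>0$ are drawn independently from a distribution $F$ and stay fixed while the users equilibrate. We write $r$ for a generic draw, and assume throughout that $\mathbb E[r]$ and $m_2=\mathbb E[r^{-2}]$ are finite.

### A. Equilibrium

**Definition 1 (Nash Equilibrium).** Given the errors, a flow $\tilde{\mathbf x}$ is an *equilibrium* if each commodity uses only paths of minimum perceived cost.

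Write $z_e=g_e(\tilde x_e)$ for the equilibrium delays. An equivalent condition is
$$\sum_e(b_e+r_ez_e)(\tilde x_e-y_e)\le0\quad\text{for every flow }\mathbf y.\tag{1}$$

### B. Social Cost, Capacity and Surplus

The social cost of a flow is $\mathrm C(\mathbf x)=\sum_ex_eC_e(x_e)$. For $\sigma\ge1$, let
$$\mathrm{OPT}_\sigma=\min_{\mathbf y}\sum_ey_eC_e(\sigma y_e).$$
This is the optimal cost when all capacities are divided by $\sigma$. Equivalently, $\sigma\,\mathrm{OPT}_\sigma$ is the optimal cost of routing $\sigma$ times the demand in the original network.

**Definition 2 (Price of Anarchy and Capacity Factor).** $\mathrm{PoA}_\sigma(F)$ is the least constant such that
$$\mathbb E\,\mathrm C(\tilde{\mathbf x})\le\mathrm{PoA}_\sigma(F)\cdot\mathrm{OPT}_\sigma$$
on every instance, and is $\infty$ if no constant works. The *capacity factor* is $\sigma^*(F)=\inf\{\sigma\ge1:\mathrm{PoA}_\sigma(F)=1\}$.

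A single edge of constant cost shows that $\mathrm{PoA}_\sigma\ge1$. The ordinary price of anarchy is $\mathrm{PoA}_1$.

An instance is *elastic* if each commodity $k$ has its own *opt-out edge* from source to destination, with constant cost $v_k$. Taking this edge means giving up a trip of value $v_k$. The *surplus* of a flow is
$$W(\mathbf x)=\sum_k\mu_kv_k-\mathrm C(\mathbf x),$$
which is the value of the trips made minus their true cost. Its maximum is denoted by $W^*$.

## III. Main Results

We first describe how the delay on an edge reacts to that edge's own error.

**Definition 3 (Response Curve).** A *response curve* is a bounded function $z:(0,\infty)\to[0,\infty)$ such that $z(r)$ is nonincreasing and $rz(r)$ is nondecreasing.

**Proposition 1.** *Equilibria exist. The delays $z_e$ and the social cost are the same at all equilibria and depend continuously on the errors. When the other errors are held fixed, $r_e\mapsto z_e$ is a response curve.*

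*Proof.* The equilibria are the minimizers of $\sum_e\int_0^{x_e}(b_e+r_eg_e)$ [16], so they exist. Let $\mathbf x$ and $\mathbf x'$ be equilibria for errors $(r_f)$ and $(r'_f)$. Adding the two instances of (1) gives
$$\sum_f(r_fz_f-r'_fz'_f)(x_f-x'_f)\le0.\tag{2}$$
Every term with $r_f=r'_f$ is nonnegative.

If all errors agree, every term vanishes, so $z_f=z'_f$ for all $f$. Since $g_f$ is strictly increasing wherever it is positive, also $x_fz_f=x'_fz'_f$. The total perceived costs agree by (1), and hence so do the social costs. Continuity follows because the set of flows is compact and limits of equilibria are equilibria.

Now suppose that the errors differ only on $e$, with $r_e<r'_e$. By (2), the term of $e$ is nonpositive. If $z'_e>z_e$, both of its factors are negative. If $r_ez_e>r'_ez'_e$, then $z_e>z'_e$ and both factors are positive. Both cases are impossible. Finally, $z_e\le g_e(\sum_k\mu_k)$. ∎

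### A. Which Errors Give a Guarantee

For $t\ge0$, define
$$\psi(t)=t\min\{t,1\},\qquad\kappa(t)=\max\{t,t^2/4\},$$
$$h(t)=\max_{w\ge0}\ \min\{w,1\}\,(t-w)=\begin{cases}t^2/4,&t\le2,\\t-1,&t\ge2.\end{cases}$$
The function $h$ is convex and nondecreasing. Since $h(t)\le\min\{t,t^2/4\}$,
$$h(ct)\le\kappa(c)\,\psi(t)\qquad(c,t\ge0).\tag{3}$$
Inside expectations, $z$ stands for $z(r)$. We need two lemmas, proved in Appendices A and B.

**Lemma 1.** *Let $0<\tau\le\nu\le1\le\sigma$. Suppose that every response curve $z$ satisfies*
$$h\big(\nu\,\mathbb E[rz]\big)\le\sigma\,\mathbb E\big[(\nu r-\tau)\psi(z)\big].\tag{4}$$
*Then $\mathrm{PoA}_\sigma(F)\le1/\tau$.*

**Lemma 2.** *For $\sigma\ge1$, let*
$$\tau_\sigma=\max_{0\le\nu\le1}\ \min\left\{\nu,\ \frac{\nu(\sigma-1)}{\sigma m_1},\ \frac{\nu(4\sigma m_1-\nu)}{4\sigma m_2}\right\}.\tag{5}$$
*Then $\mathrm{PoA}_\sigma(F)\ge1/\tau_\sigma$, even for one commodity on parallel links. In particular, $\mathrm{PoA}_1(F)=\infty$.*

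The value $\tau_\sigma=1$ can be attained only at $\nu=1$. Therefore
$$\tau_\sigma=1\iff\sigma\cdot\min\{1-m_1,\ 4(m_1-m_2)\}\ge1.\tag{6}$$

**Theorem 1 (Capacity Factor).** *For every $F$ and every $\sigma\ge1$, the following are equivalent.*

1. *$\mathbb E\,\mathrm C(\tilde{\mathbf x})\le\mathrm{OPT}_\sigma$ on every instance.*
2. *$\mathbb E\,W(\tilde{\mathbf x})\ge W^*/\sigma$ on every elastic instance.*
3. *$h(\mathbb E[rz])\le\sigma\,\mathbb E[(r-1)\psi(z)]$ for every response curve $z$.*

*These statements hold for some $\sigma$ if and only if $m_2<m_1$. In that case,*
$$\frac1{\min\{1-m_1,\,4(m_1-m_2)\}}\ \le\ \sigma^*(F)\ \le\ \frac{\kappa(\mathbb E\max\{1,r\})}{m_1-m_2}.\tag{7}$$

*Remark.* Unbiased errors never suffice, because $\mathbb E[r]\le1$ implies $m_2\ge m_1^2\ge m_1$. The bias must also outweigh the noise. For example, if $\log r$ is normal, the criterion says that its mean exceeds $3/2$ times its variance.

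*Proof.* **Statement 3 implies statement 1.** This is Lemma 1 with $\nu=\tau=1$.

**Statement 1 implies statement 2.** Scale a flow of maximum surplus by $1/\sigma$, and let the remaining users opt out. This gives $\mathrm{OPT}_\sigma\le\sum_k\mu_kv_k-W^*/\sigma$.

**Statement 2 implies statement 3.** Fix a response curve $z\not\equiv0$. Such a curve is positive everywhere. Fix $\epsilon,w>0$, put $\gamma(t)=\min\{t,1\}+\epsilon t$, and let $g=\gamma^{-1}$, which is convex. We first make one edge follow $z$ approximately. We then arrange many copies so that the users perceive almost no surplus.

*Step 1: a cell.* Choose $0<\rho_1<\dots<\rho_J$ and set $c_j=\rho_jz(\rho_j)$, a nondecreasing sequence. Define masses $\mu_j\ge0$ by
$$\textstyle\sum_{i\ge j}\mu_i=\gamma(z(\rho_j)).$$
A *cell* has one edge of cost $g$ and $J$ commodities. Commodity $j$ has mass $\mu_j$, and chooses between this edge and its own bypass of constant cost $c_j$.

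Let $\hat z(r)$ be the equilibrium delay on the edge. It is a response curve by Proposition 1, and it satisfies $\hat z\le z(\rho_1)$ and $r\hat z\le c_J$. At $r=\rho_j$, placing exactly the commodities $i\ge j$ on the edge is an equilibrium. Hence $\hat z(\rho_j)=z(\rho_j)$.

Two response curves that agree at $\rho_j$ differ at $r$ by a factor of at most $\max\{r/\rho_j,\rho_j/r\}$. So $\hat z\to z$ pointwise and boundedly as the points $\rho_j$ become dense in $(0,\infty)$.

*Step 2: a grid of cells.* Place an edge $e_u$ of cost $g$ at each of the $N=n^{J+1}$ points $u\in\{1,\dots,n\}^{J+1}$. Number the coordinate directions $0,\dots,J$. Let $r_u$ be the error on $e_u$, and put
$$\pi_u=r_u\hat z(r_u),\qquad c_0=\infty,\qquad\mu_0=\gamma(w),\qquad\bar c_j=\mathbb E\min\{\pi_u,c_j\}.$$
Fix $\delta\in(0,\bar c_0)$. For every axis-parallel line $L=(u_1,\dots,u_n)$ of direction $j$, listed in increasing order, add the following:

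- new nodes $L_0,\dots,L_n$, and a commodity of mass $\mu_j$ from $L_0$ to $L_n$;
- zero-cost edges from $L_{i-1}$ to the tail of $e_{u_i}$, and from its head to $L_i$;
- if $j\ge1$, bypasses $L_{i-1}\to L_i$ of cost $c_j$;
- an opt-out edge, of cost $n(\bar c_j+\delta)$ if $j\ge1$ and $n(\bar c_0-\delta)$ if $j=0$.

No coordinate decreases along a directed path, so a user who leaves a line cannot return to it. Each commodity therefore travels only along its own line.

*Step 3: the equilibrium.* Call the errors *typical* if, on every line, the average of $\min\{\pi_u,c_j\}$ is within $\delta$ of $\bar c_j$, where $j$ is the direction of the line. The $\pi_u$ are independent and bounded, and there are $(J+1)n^J$ lines. By Hoeffding's inequality, the errors are typical with probability $1-o(1)$ as $n\to\infty$.

For typical errors the following flow is an equilibrium: the commodities of direction $0$ opt out, and at every point the others split as they would in an isolated cell. Each traveler's perceived cost is then within $2n\delta$ of the value of the trip. Surplus is perceived surplus plus the excess of perceived cost over true cost, so
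$$W(\tilde{\mathbf x})\le2\delta N\sum_{j\ge1}\mu_j+\sum_u(r_u-1)\,\hat z(r_u)\,\gamma(\hat z(r_u)).$$
The terms of the last sum are bounded, and $W\le\sum_k\mu_kv_k=O(N)$ for all errors. Hence
$$\frac{\mathbb E\,W(\tilde{\mathbf x})}N\le\mathbb E[(r-1)\hat z\gamma(\hat z)]+2\delta\sum_{j\ge1}\mu_j+o(1).$$

A planner can instead let only the commodities of direction $0$ travel. Each $e_u$ then has delay $w$, so
$$W^*/N\ge\gamma(w)\big(\mathbb E[r\hat z]-\delta-w\big).$$
Apply statement 2. Let $n\to\infty$, then $\delta\to0$, then refine the $\rho_j$, and finally let $\epsilon\to0$. Dominated convergence gives
$$\min\{w,1\}\big(\mathbb E[rz]-w\big)\le\sigma\,\mathbb E[(r-1)\psi(z)].$$
Taking the supremum over $w$ proves statement 3.

**The criterion.** Lemma 2 and (6) show that $m_2<m_1$ is necessary, and they give the lower bound in (7). For sufficiency, let $z$ be a response curve.

- If $r\ge1$, then $z(r)\ge z(1)/r$, so $\psi(z(r))\ge\psi(z(1))/r^2$.
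- If $r\le1$, then $z(r)\le z(1)/r$, so $\psi(z(r))\le\psi(z(1))/r^2$.

Multiplying by $r-1$ and averaging gives
$$\mathbb E[(r-1)\psi(z)]\ge(m_1-m_2)\,\psi(z(1)).$$
Also $rz(r)\le\max\{1,r\}\,z(1)$. By (3),
$$h(\mathbb E[rz])\le\kappa(\mathbb E\max\{1,r\})\,\psi(z(1)).$$
Thus statement 3 holds when $\sigma$ is the upper bound in (7). ∎

### B. The Exact Price of Anarchy

When errors do not exceed four, parallel links are the worst case and only two moments of $F$ matter. No positive lower bound on the errors is required. We use the following fact, proved in Appendix C.

**Lemma 3.** *Let $s\ge s_0$ be a random variable. Let $q$ be concave on $[s_0,\infty)$, with $q(s_0)\ge0$ and $0\le\mathbb E\,q(s)<\infty$. Then $\mathbb E[q(s)\phi(s)]\ge0$ for every nonincreasing $\phi:[s_0,\infty)\to[0,\infty)$.*

**Theorem 2 (Price of Anarchy).** *If $r\le4$ almost surely and $\sigma>1$, then $\mathrm{PoA}_\sigma(F)=1/\tau_\sigma$. If in addition $2\sigma m_1\ge1$, as is the case whenever $r\le2$, then*
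$$\mathrm{PoA}_\sigma(F)=\max\left\{1,\ \frac{\sigma m_1}{\sigma-1},\ \frac{4\sigma m_2}{4\sigma m_1-1}\right\}.$$

In the proof of Lemma 2, the three terms come from constant edges, edges with a nearly hard capacity, and linear edges. The theorem says that no other convex cost and no other topology is worse.

*Proof.* When $2\sigma m_1\ge1$, the three functions in (5) are nondecreasing on $[0,1]$, so the second claim follows from the first. By Lemmas 1 and 2, it suffices to prove (4) for $\tau=\tau_\sigma>0$ and a maximizer $\nu$ in (5).

Put $s=1/(\nu r)\ge1/4$. The last two terms in (5) are at least $\tau$, which says that
$$\sigma\,\mathbb E[1-\tau s]\ge1,\qquad\sigma\,\mathbb E[4s(1-\tau s)]\ge1.\tag{8}$$
Given a response curve $z$, let $\pi=\nu rz$. This is a nonincreasing function of $s$, and $z=s\pi$. Let $\psi'$ denote the right derivative of $\psi$, and note that $h'(p)=\min\{p/2,1\}$. By Jensen's inequality and Fubini's theorem,
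$$\sigma\,\mathbb E[(\nu r-\tau)\psi(z)]-h(\mathbb E\pi)\ \ge\ \int_0^\infty\mathbb E\Big[\big(\sigma(1-\tau s)\psi'(sp)-h'(p)\big)\mathbf 1\{\pi>p\}\Big]dp.\tag{9}$$

Fix $p>0$. We claim that for some $\alpha\in[0,1]$, the function $\ell(s)=\alpha+4(1-\alpha)s$ satisfies
$$(1-\tau s)\,\psi'(sp)\ge(1-\tau s)\,h'(p)\,\ell(s)\qquad(s\ge1/4).\tag{10}$$
There are three cases.

- *$p\ge2$.* Take $\alpha=1$, so that $h'(p)\ell\equiv1$. We have $\psi'(sp)\ge1$ because $sp\ge1/2$, and equality holds for $s\ge1/\tau$.
- *$p\le\tau$.* Take $\alpha=0$, so that $h'(p)\ell(s)=2sp$. We have $\psi'(sp)\le2sp$, and equality holds for $s<1/\tau$.
- *$\tau<p<2$.* Since $p/2<1<2p/\tau$, we can choose $\alpha$ with $h'(p)\ell(1/\tau)=1$. For $s\ge1/\tau$, we have $\psi'(sp)=1\le h'(p)\ell(s)$. For $1/4\le s<1/\tau$, the bound $\ell(s)\le4s$ gives $h'(p)\ell(s)\le\min\{1,2sp\}\le\psi'(sp)$.

This proves (10). Now let
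$$q(s)=\sigma(1-\tau s)\ell(s)-1.$$
The function $q$ is concave, and $\mathbb E\,q(s)\ge0$ by (8). Moreover,
$$q(1/4)=\sigma(1-\tau/4)-1\ge\sigma\,\mathbb E[1-\tau s]-1\ge0.$$
By (10), the integrand in (9) is at least $h'(p)\,\mathbb E[q(s)\mathbf 1\{\pi>p\}]$. This is nonnegative by Lemma 3, so (4) holds. ∎

**Corollary 1.**

1. *If $r\le4$ almost surely and $m_2<m_1$, then $1/\sigma^*=\min\{1-m_1,\,4(m_1-m_2)\}$.*
2. *If $r\ge4$ almost surely, then $\sigma^*=\mathbb E\big[r^2/(4(r-1))\big]$.*
3. *Every $F$ has $\sigma^*\ge4/3$, with equality if and only if $r=4$ almost surely.*

*Proof.* Part 1 follows from Theorem 2 and (6).

For part 2, call the expectation $K$, and note that $K\ge4/3\ge r/(r-1)$. For $w\in[0,1]$ and $z\ge0$,
$$wrz-K(r-1)\psi(z)\le\frac{w^2r^2}{4K(r-1)}.$$
For $z\le1$ this follows by maximizing a quadratic, and for $z\ge1$ the left side is nonpositive. The right side has mean $w^2$. Taking expectations and maximizing over $w$ gives statement 3 of Theorem 1 with $\sigma=K$.

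For the reverse bound, take $z(r)=\epsilon\hat r/(\hat r-1)$ with $\hat r=\max\{r,4\}$. This is a response curve. For small $\epsilon$, statement 3 reads $4\epsilon^2K^2\le4\sigma\epsilon^2K$, so $\sigma\ge K$.

For part 3, combine (7) and part 1 with the identity
$$\tfrac23(1-m_1)+\tfrac13\cdot4(m_1-m_2)=\tfrac34-\tfrac43\,\mathbb E\big[(r^{-1}-\tfrac14)^2\big].\qquad∎$$

**Corollary 2.** *Let every error equal the same constant $r\le4$. For $\sigma>1$,*
$$\mathrm{PoA}_\sigma=\max\left\{1,\ \frac{\sigma}{r(\sigma-1)}\right\}.$$
*In particular, the equilibrium costs no more than an optimal routing of $1+1/r$ times the demand, and no smaller factor works on all instances.*

*Proof.* Here $m_2=m_1^2$ and $4m_1\ge1$, so the third term in (5) is at least the second. This gives the formula. The demand statement follows because $\mathrm{PoA}_\sigma\le\sigma$ exactly when $\sigma\ge1+1/r$. ∎

### C. Polynomial Cost Functions

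For the costs studied in [1], the same method gives the ordinary price of anarchy, with no added capacity. For $d\ge1$, let
$$k_d=\max_{s\ge0}s^{1/d}(1-s)=d(d+1)^{-1-1/d}.$$

**Theorem 3.** *Suppose that $r\le d+1$ almost surely. Over all instances with costs $a_ex^d+b_e$, the worst-case ratio $\mathbb E\,\mathrm C(\tilde{\mathbf x})/\mathrm{OPT}_1$ is exactly*
$$\frac{\mathbb E[r^{-1-1/d}]}{\mathbb E[r^{-1/d}]-k_d}.$$

For affine costs and $r\le2$, uncertainty therefore improves on the classical ratio $4/3$ if and only if $3m_2<4m_1-1$.

*Proof.* Put $s=1/r\ge s_0=1/(d+1)$, and let $\tau$ be the reciprocal of the stated ratio. Then $\tau>0$ because $s_0^{1/d}>k_d$, and $\tau\le1$ by the definition of $k_d$. The function
$$q(s)=s^{1/d}-k_d-\tau s^{1+1/d}$$
is concave and has mean zero. Also $q(s_0)=(1-\tau)s_0^{1+1/d}\ge0$.

On an edge with $a_e>0$, write $s_e=1/r_e$ and $\pi_e=r_ez_e$. Then $\tilde x_e=(s_e\pi_e/a_e)^{1/d}$, and for every $y\ge0$,
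$$\pi_ey-a_ey^{d+1}\le k_d\,a_e^{-1/d}\pi_e^{1+1/d}.$$
Substituting these into (1) gives, for every flow $\mathbf y$,
$$\mathrm C(\mathbf y)-\tau\,\mathrm C(\tilde{\mathbf x})\ge\sum_{e:\,a_e>0}a_e^{-1/d}\,\pi_e^{1+1/d}\,q(s_e).$$
Given the other errors, $\pi_e$ is nonincreasing in $s_e$. By Lemma 3, each summand has nonnegative mean. This proves the upper bound.

For tightness, take $n$ parallel links of cost $(nx)^d$, one link of cost $1$, and mass $\mu=\mathbb E[s^{1/d}]+\epsilon$. By the strong law, for large $n$ each congestible link carries $s_e^{1/d}/n$, and the social cost tends to $\mathbb E[s^{1+1/d}]+\epsilon$. A planner who spreads $s_0^{1/d}\le\mu$ over the congestible links pays $\mu-k_d$. Apply Fatou's lemma and let $\epsilon\to0$. ∎

## IV. The Effect of Private Errors

### A. Heterogeneous Users

Now divide each commodity into finitely many types $\theta$, each with its own fixed errors $r_\theta(e)$. This is the edge-dependent model of [1]. Equilibria need not be unique, so guarantees refer to all of them.

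Let $F$ have finite support. We say that users have *private errors with law $F$* if every commodity contains one type for each possible error vector, in the proportions given by the product law. Independent perception errors of this kind are the premise of stochastic traffic assignment [17].

**Theorem 4.** *Suppose that $r_\theta(e)\ge\underline r>1$ for all $\theta$ and $e$. Suppose also that, for each commodity and edge, the mass-weighted mean of $r_\theta(e)$ is at most $\bar r$. Then every equilibrium satisfies $\mathrm C(\tilde{\mathbf x})\le\mathrm{OPT}_\sigma$ for*
$$\sigma=\frac{\kappa(\bar r)}{\underline r-1}.\tag{11}$$
*For private errors with a finitely supported law $F$, let $\underline r=\min\operatorname{supp}F$ and $\bar r=\mathbb E[r]$. Their capacity factor is exactly (11) if $\underline r>1$, and is infinite otherwise. It is never smaller than $\sigma^*(F)$.*

*Proof.* For a convex delay $g$ and $x,Y\ge0$,
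$$Y\big(\bar r\,g(x)-g(Y)\big)\le\kappa(\bar r)\,x\,g(x).\tag{12}$$
This is immediate if $g(x)=0$ or $Y\le x$. Otherwise, use $g(Y)\ge g(x)Y/x$ and maximize over $Y$.

Compare each type's routing with a proportional share of its commodity's routing in a flow $\mathbf y$. Summing the equilibrium conditions gives
$$\sum_e(b_e+\underline rz_e)\tilde x_e\le\sum_e(b_e+\bar rz_e)y_e.$$
By (12) with $Y=\sigma y_e$,
$$\bar rz_ey_e\le y_eg_e(\sigma y_e)+(\underline r-1)z_e\tilde x_e.$$
These two inequalities prove the first claim.

For the lower bound, fix $\sigma\ge1$, $Y>0$ and $\delta\in(0,\bar r)$. Take $n$ edges in series, each with a cost $g$ satisfying $g(1)=1$. There are two kinds of commodity:

- Each edge has a local commodity of mass $M>1/\Pr[r=\underline r]$, which chooses between that edge and its own bypass of cost $\underline r$.
- A through commodity of mass $Y/\sigma$ chooses between the whole path and its own bypass of cost $n(\bar r-\delta)$.

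For large $n$ there is an equilibrium with load one on each of the $n$ edges. At these loads only an $o(1)$ fraction of the through users prefer the path, by the law of large numbers. Local users with error $\underline r$ are indifferent and supply the remaining load. The social cost divided by $n$ tends to
$$1+(M-1)\underline r+(Y/\sigma)(\bar r-\delta).$$
Reserving the path for the through commodity gives $\mathrm{OPT}_\sigma/n\le M\underline r+(Y/\sigma)g(Y)$. Letting $\delta\to0$, any valid $\sigma$ must satisfy
$$Y(\bar r-g(Y))\le\sigma(\underline r-1).$$
The left side equals $\bar r^2/4$ for $g(x)=x$ and $Y=\bar r/2$. It approaches $\bar r$ for $g(x)=x^d$, as $d\to\infty$ and then $Y\uparrow1$. This proves exactness, including the case $\underline r\le1$.

Finally, let $\underline r>1$ and let $z$ be a response curve. Since $z$ is nonincreasing, $\mathbb E[rz]\le\bar r\,\mathbb E[z]$. Jensen's inequality and (3) give
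$$h(\mathbb E[rz])\le\kappa(\bar r)\,\mathbb E[\psi(z)]\le\frac{\kappa(\bar r)}{\underline r-1}\,\mathbb E[(r-1)\psi(z)].$$
By Theorem 1, $\sigma^*(F)$ is at most (11). ∎

For example, if $r$ is $2$ or $4$ with equal probability, the capacity factor is $8/5$ for shared errors and $3$ for private errors. If $r$ is $1$ or $4$ with equal probability, the two factors are $8/3$ and $\infty$.

### B. Limits of the Results: Negative Examples

*1) Caution does not help on every convex instance.* Take two parallel links with costs $2x$ and $1+x^2$, and mass $2$. The flow $(1,1)$ equalizes both costs and marginal costs. It is therefore the accurate equilibrium and the unique optimum. For a common error $r\ne1$ it is not an equilibrium, since $2r\ne1+r$. Every such error strictly increases the social cost. Brown and Marden [6] use examples of this kind for tolls.

*2) Diverse attitudes cannot beat $4/3$.* Take two parallel links with costs $(x-1)_+/\epsilon$ and $2x$, and mass $3/2$. Suppose that every user prefers the link with the smaller delay. This includes all populations whose errors depend on the type but not on the edge. The delays are then equal at equilibrium, and the social cost tends to $3/2$ as $\epsilon\to0$. Placing $1/\sigma$ on the first link gives
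$$\mathrm{OPT}_\sigma\le2\sigma(3/2-1/\sigma)^2<3/2\qquad(1\le\sigma<4/3).$$

## V. Case Studies

### A. A Shared Traffic Forecast

The table evaluates the formulas of Section III. A dash marks a case outside the hypothesis of Theorem 3.

| Error distribution | $m_1$ | $m_2$ | Guaranteed surplus share, convex costs | Price of anarchy, affine costs |
|---|---|---|---|---|
| $r\equiv1$ | 1 | 1 | none | 4/3 |
| $r\equiv2$ | 1/2 | 1/4 | 1/2 | 1 |
| $r\equiv4$ | 1/4 | 1/16 | 3/4 | – |
| Uniform on $[1,2]$ | 0.693 | 1/2 | 0.307 | 1.128 |
| Uniform on $[1/2,2]$ | 0.924 | 1 | none | 1.483 |
| Uniform on $[1/2,4]$ | 0.594 | 1/2 | 0.377 | – |

For errors uniform on $[1,2]$, the worst-edge bound of [1] tends to $4/3$ on large networks, whereas the exact ratio is $1.128$. Errors uniform on $[1/2,2]$ over-estimate delay by a quarter on average, yet guarantee no surplus. Errors uniform on $[1/2,4]$ guarantee more than a third of it, although one edge in seven is under-estimated.

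### B. Tolls Based on Observed Delay

Suppose that users are accurate and share a value of time, and count toll revenue as a transfer. A toll of three times the observed delay, an instance of the scheme in [13], induces $r\equiv4$. By Theorem 1 and Corollary 1, the resulting equilibrium attains at least three quarters of the optimal surplus on every network with convex costs. The operator needs to know only the free-flow times and the current travel times.

## VI. Conclusions and Future Work

For arbitrary convex costs and i.i.d. shared edge errors, caution provides a guarantee that accurate perception cannot, and it does so exactly when $\mathbb E[r^{-2}]<\mathbb E[r^{-1}]$. The best guarantee is a capacity factor of $4/3$, or equivalently three quarters of the optimal surplus.

Three questions remain open:

- When errors can exceed four, we characterize $\sigma^*$ but do not determine $\mathrm{PoA}_\sigma$ for $1<\sigma<\sigma^*$.
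- The construction in Theorem 1 uses many commodities. One commodity suffices when $r\le4$, but we do not know whether it does in general.
- Lemma 1 uses independence across edges, so correlated errors require a different argument.

## Appendix

### A. Proof of Lemma 1

We first show that
$$\gamma(w)\big(\nu\,\mathbb E[rz]-w\big)\le\sigma\,\mathbb E\big[(\nu r-\tau)\,z\,\gamma(z)\big]\tag{13}$$
for every response curve $z$, every $w\ge0$, and every continuous, concave, nondecreasing $\gamma:[0,\infty)\to[0,\infty)$.

For $\gamma=\min\{\cdot,t\}$, apply (4) to $z/t$ and multiply by $t^2$. Dividing the result by $t$ and letting $t\to0$ gives (13) for $\gamma\equiv1$ when $w>0$. The case $w=0$ follows by continuity.

Inequality (13) is linear in $\gamma$ and involves $\gamma$ only on a bounded interval. On that interval, the piecewise linear interpolants of $\gamma$ are nonnegative combinations of the functions just treated, and they converge uniformly. This proves (13).

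Now fix a flow $\mathbf y$ and an edge $e$ with $g_e\not\equiv0$. Let $\gamma(t)=\max\{x:g_e(x)\le t\}$. This function is continuous, concave and nondecreasing, and $z_e\tilde x_e=z_e\gamma(z_e)$. Condition on all errors other than $r_e$, and write $\mathbb E_e$ for the conditional expectation. By independence and Proposition 1, (13) applies to $z_e$. Put
$$P=\nu\,\mathbb E_e[r_ez_e],\qquad R=\mathbb E_e[(\nu r_e-\tau)z_e\tilde x_e].$$
Taking $w=P$ in (13) shows that $R\ge0$. Next take $w=g_e(\sigma y_e)$, so that $\sigma y_e\le\gamma(w)$. We obtain
$$y_e\big(P-g_e(\sigma y_e)\big)\le R.\tag{14}$$
Indeed, this follows from (13) if $w\le P$, and from $R\ge0$ otherwise. It is trivial when $g_e\equiv0$.

Multiply (1) by $\nu$, take expectations, and use (14) on every edge. This gives
$$\nu\,\mathbb E\sum_eb_e\tilde x_e+\tau\,\mathbb E\sum_ez_e\tilde x_e\le\nu\sum_eb_ey_e+\sum_ey_eg_e(\sigma y_e).$$
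Since $\tau\le\nu\le1$, we conclude that $\tau\,\mathbb E\,\mathrm C(\tilde{\mathbf x})\le\mathrm{OPT}_\sigma$. ∎

### B. Proof of Lemma 2

Let $f_0,f_1,f_2$ be the three functions of $\nu$ in (5), and fix $\epsilon>0$. These functions are concave. By the minimax theorem and a small perturbation, there are positive weights $\lambda_0,\lambda_1,\lambda_2$ with sum one such that
$$\max_{0\le\nu\le1}\sum_i\lambda_if_i(\nu)\le\tau_\sigma+\epsilon.$$
Put $A=\lambda_1/m_1$ and $B=\lambda_2/m_2$. Route the mass $\mu=\lambda_0+A+(B+\epsilon)m_1$ over the following parallel links:

- one link of cost $1$;
- $n$ steep links of cost $(nx-A)_+/\epsilon$;
- $n$ linear links of cost $nx/B$.

The perceived cost equals one at load $(A+\epsilon/r_e)/n$ on a steep link, and at load $B/(nr_e)$ on a linear link. In both cases the true cost is then $1/r_e$. By the strong law, the sum of these loads tends to $\mu-\lambda_0$. For large $n$ they therefore form an equilibrium, with the remainder on the constant link. The social cost tends almost surely to
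$$\lambda_0+Am_1+(B+\epsilon)m_2\ge1.$$
Fatou's lemma gives $\liminf_n\mathbb E\,\mathrm C(\tilde{\mathbf x})\ge1$.

The planner can spread $A/\sigma$ over the steep links at no cost. With $M=\mu-A/\sigma$,
$$\mathrm{OPT}_\sigma\le\min_{0\le y\le M}\Big(\frac{\sigma y^2}B+M-y\Big)=\max_{0\le\nu\le1}\Big(\nu M-\frac{B\nu^2}{4\sigma}\Big).$$
Both expressions equal $\sigma M^2/B$ if $M\le B/(2\sigma)$, and $M-B/(4\sigma)$ otherwise. The quantity being maximized is $\sum_i\lambda_if_i(\nu)+\nu\epsilon m_1$. Hence $\mathrm{OPT}_\sigma\le\tau_\sigma+\epsilon(1+m_1)$, and letting $\epsilon\to0$ proves the lemma. ∎

### C. Proof of Lemma 3

If $q\ge0$ everywhere, there is nothing to prove. Otherwise, concavity and $q(s_0)\ge0$ give a point $s^*\ge s_0$ such that $q\ge0$ to its left and $q\le0$ to its right. Then $q(s)(\phi(s)-\phi(s^*))\ge0$ for all $s$. Therefore $\mathbb E[q(s)\phi(s)]\ge\phi(s^*)\,\mathbb E\,q(s)\ge0$. ∎
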